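# The Phase Transition of Sparse Deconvolution in Random Mask Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Gaussian masks $\ell_1$-minimization needs to recover a fixed, pixel-sparse scene of $L$ pixels from noiseless measurements, when each masked scene is blurred and then read by $N$ sensors. The optics are an arbitrary $N\times L$ matrix without zero columns. We define a critical number $\kappa$ by a deterministic quasiconvex program over linear deblurring filters. With high probability, recovery succeeds above $(1+\varepsilon)\kappa+N\Delta$ masks and fails below $(1-\varepsilon)\kappa-N\Delta$ masks, where $\Delta=(\varepsilon^{-1}\log L)^{O(1)}$. The factor $N$ in the error term becomes a constant for compactly supported blurs that obey a local frame condition, provided $\kappa$ is at most a small multiple of the number of pixels per sensor.

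We also consider scenes whose pixels are active independently, with known probabilities in $[1/L,1/2]$. For the best fixed weighting of the $\ell_1$ norm, the threshold is given by a matroid formula, with additive error $\Delta$ for any number of sensors. For uniform activity and optics in general position, however ill-conditioned, it is the Donoho–Tanner threshold of a dense Gaussian matrix.

## I. Introduction

A random mask imager multiplies a scene by a random pattern, blurs the product, and records it on a coarse sensor array. Using $K$ masks and $N$ sensors gives $KN$ measurements. The basic design question is how large $K$ must be for given optics and a given scene.

Bahmani and Romberg [1] proved that $K\gtrsim S\log L$ masks suffice for all $S$-sparse scenes, provided the optics treat all pixels almost equally. This bound does not improve when sensors are added. Their simulations display a sharp transition that depends on the blur, and they left open both the sharpness of their bound and its dependence on $N$.

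We locate this transition for Gaussian masks. In general it is not a function of $S$, $L$ and $KN$ alone. It depends on where the active pixels lie relative to the optics, and one convex feasibility problem captures that dependence.

### A. Contributions

*The critical number of masks.* Theorem 1 gives conditions for success and failure, for every optical matrix without zero columns and every fixed scene. The conditions match to first order once $\kappa$ is much larger than $N\,\mathrm{polylog}\,L$. No conditioning, incoherence or proportional scaling is assumed.

*Large sensor arrays.* Theorem 2 removes the factor $N$ for local optics in the compressive regime.

*Optimal weights.* Theorem 3 determines the best threshold that fixed weights can attain on independent random supports. It depends on the optics only through the ranks of column subsets.

The results concern a fixed scene and Gaussian masks. They do not give the uniform guarantee of [1], and they do not cover its $\pm1$ masks.

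### B. Background and related work

For dense Gaussian matrices, the transition of $\ell_1$-minimization is the Donoho–Tanner curve [2]. It can also be derived from Gordon's comparison inequality [3], [5] and from conic geometry [4]. The same curve holds for other matrices with independent entries [7]. For random supports of proportional size, it holds whenever the row-space projection is suitably close to a multiple of the identity [8]. Optimal weights for dense Gaussian matrices were studied in [11].

Mask imaging is related to parallel acquisition, for which Chun and Adcock [6] proved sufficient conditions up to constants and logarithms. Gordon's method has been extended to finitely many blocks [9]. It has also been extended to matrix variables with a fixed number of columns [10], which here corresponds to fixed $N$. The latter result compares normalized optimal values asymptotically.

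Exact recovery needs finer control, because failure near one sensor is failure for the whole image. Our main tool is therefore a comparison inequality in the $\ell_1$ geometry whose error does not depend on $N$ (Lemma 6). Its proof uses ridge leverage sampling [17] and a determinantal identity [18]. The failure proof uses a comparison process similar to van Handel's [19], and a contraction argument from the theory of $L_1$ embeddings [20].

### C. Organization of the paper

Section II describes the model. Section III states the theorems, Section IV evaluates $\kappa$ in two examples, and Section V concludes. The proofs are in the appendices.

### D. Notation

We assume $L\ge3$ and write $\ell=\log L$. The letters $c,C$ denote positive absolute constants. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $D_x=\operatorname{diag}(x)$. The leverage score $\tau_i(W)$ is the $i$th diagonal entry of the orthogonal projection onto the range of $W$.

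For a standard normal $\gamma$, let $f_0(t)=\mathbb P(|\gamma|>t)$ and $f_p(t)=\mathbb E(|\gamma|-t)_+^p$ for $p=1,2$. For $t\ge0$,
$$f_p(t)\asymp(1+t)^{-p-1}e^{-t^2/2},\qquad f_2=f_0-tf_1,\qquad f_2'=-2f_1. \tag{1}$$
The Donoho–Tanner function is $\psi(\rho)=\inf_{t\ge0}\{\rho(1+t^2)+(1-\rho)f_2(t)\}$.

## II. Problem Setup

Blurring and subsampling are described by $G\in\mathbb R^{N\times L}$, where $N\le L$ and the columns $g_1,\dots,g_L$ are nonzero. The masks are the columns of $\Phi\in\mathbb R^{L\times K}$, whose entries are independent standard normals. The data from a scene $x^\star$ form the matrix $GD_{x^\star}\Phi$, and we solve
$$\min_x\|x\|_1\quad\text{subject to}\quad GD_x\Phi=GD_{x^\star}\Phi. \tag{2}$$
Recovery *succeeds* if $x^\star$ is the unique minimizer. It *fails* if $x^\star$ is not a minimizer.

Let $T\neq\emptyset$ be the support of $x^\star$. By symmetry of the masks we may take $x^\star\ge0$. Define

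| | $\delta_i(t)$ | $\chi_i(t)$ | $d_i(q)=q\sqrt{\delta_i(1/q)}$ |
|---|---|---|---|
| $i\in T$ | $1+t^2$ | $1$ | $\sqrt{1+q^2}$ |
| $i\notin T$ | $f_2(t)$ | $f_0(t)$ | $\sqrt{\mathbb E(q\lvert\gamma\rvert-1)_+^2}$ |

Thus $d_i(q)$ is the root-mean-square distance from $q\gamma$ to the subdifferential of $|\cdot|$ at $x_i^\star$. It is convex and nondecreasing on $[0,\infty)$. The function $s\mapsto d_i(\sqrt s)^2$ is also convex, since its derivative is $\chi_i(s^{-1/2})$.

## III. Main Results

A linear deblurring filter $B\in\mathbb R^{L\times N}$ has end-to-end response $W=BG$. We call $W$ *$k$-admissible* if
$$d_i(\|We_i\|_2)\le\sqrt k\,W_{ii}\qquad\text{for all }i. \tag{3}$$
The *critical number of masks* is
$$\kappa=\inf\{k:\text{ some }W=BG\text{ is }k\text{-admissible}\}.$$
For fixed $k$, condition (3) is convex in $B$, so $\kappa$ can be found by bisection. It depends only on $T$ and the row space of $G$.

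Let $\hat g_i=g_i/\|g_i\|_2$ and $t>0$. The filter with rows $t^{-1}\sqrt{\delta_i(t/\|g_i\|_2)/k}\;\hat g_i$ shows that
$$\kappa\le\Big\|\sum_i\delta_i(t/\|g_i\|_2)\,\hat g_i\hat g_i^{\mathrm T}\Big\|. \tag{4}$$
Letting $t\to0$ gives $\kappa\le L$, and (3) at any $i\in T$ gives $\kappa\ge1$.

Throughout, $\varepsilon\in(0,1/2)$ and $\Delta=(\ell/\varepsilon)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

### A. Arbitrary optics

For a response $W$, let $a_i$ be its normalized columns, with $a_i=0$ for a zero column. Set
$$\mu(W)=\max\Big\{1,\Big\|\sum_i\tau_i(W)\,a_ia_i^{\mathrm T}\Big\|\Big\}\le N .$$

**Theorem 1 (Phase transition).** *Let $\mu=N$, or let $\mu=\mu(W)$ for a $\kappa$-admissible $W$ if one exists. With probability at least $1-1/L$:*

1. *recovery succeeds if $K\ge(1+\varepsilon)\kappa+\mu\Delta$;*
2. *recovery fails if $K\le(1-\varepsilon)\kappa-\mu\Delta$.*

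*Remark 1.* If $\kappa/(\mu\,\ell^{C_0})\to\infty$, the transition is at $K=(1+o(1))\kappa$. The condition number and the column norms of $G$ do not enter the error term when $\mu=N$.

### B. Local optics

Place the sensors at distinct points of $\mathbb Z^2$. Divide the pixels into patches $\mathcal P_p$ of $n$ pixels each, also indexed by points $p\in\mathbb Z^2$. Let $\mathcal S_p$ be the union of the supports of the $g_i$ with $i\in\mathcal P_p$. For $r\ge1$ and $\sigma>0$, call $G$ *$(r,\sigma)$-local* if:

- $\mathcal S_p$ lies within sup-distance $r$ of $p$;
- $\sigma\le\|g_i\|_2^2\le1$ for all $i$;
- $\sum_{i\in\mathcal P_p}g_ig_i^{\mathrm T}\succeq\sigma nI$ on the coordinates $\mathcal S_p$.

A tensor-product B-spline blur at the sensor pitch is an example. For large $n$, its parameters depend only on the order of the spline.

**Theorem 2 (Many sensors).** *If $G$ is $(r,\sigma)$-local and $\kappa\le\sigma n/8$, then both conclusions of Theorem 1 hold with $\mu=(r/\sigma)^{C_0}$.*

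### C. Optimally weighted minimization

Now let each pixel be active independently with probability $\rho_i\in[1/L,1/2]$. The nonzero values are arbitrary, and the scene is independent of the masks. Replace $\|x\|_1$ in (2) by $\sum_iw_i|x_i|$ with $w_i>0$, and define
$$\kappa_\circ=\max_{I\ne\emptyset}\frac{\sum_{i\in I}\psi(\rho_i)}{\operatorname{rank}(g_i:i\in I)} .$$

**Theorem 3 (The best weights).**

1. *There are weights, depending only on $G$, $(\rho_i)$ and $\varepsilon$, for which recovery succeeds with probability at least $1-1/L$ if $K\ge(1+\varepsilon)\kappa_\circ+\Delta$.*
2. *For every deterministic choice of weights, recovery fails with probability at least $1-1/L$ if $K\le(1-\varepsilon)\kappa_\circ-\Delta$.*

*Remark 2.* The formula is a weighted form of Edmonds' matroid covering number [14]. If $\rho_i\equiv\rho$ and every $N$ columns of $G$ are independent, then $N\kappa_\circ=L\psi(\rho)$. In that case, provided $\kappa_\circ\gg\ell^{C_0}$, the imager needs asymptotically the same number of scalar measurements as a dense Gaussian matrix.

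## IV. Examples

### A. Disjoint sensors

For a single sensor with all $g_i=1$, summing the squares in (3) and using (4) gives $\kappa=\inf_t\sum_i\delta_i(t)=L\psi(|T|/L)$.

Now suppose that sensor $j$ sums its own set of $n_j$ pixels, of which $S_j$ are active. The program decouples, and $\kappa=\max_jn_j\psi(S_j/n_j)$. The most demanding sensor sets the threshold.

### B. Random optics

Fix $N\ge3$ and let the $g_i$ be independent standard Gaussian vectors, a model close to the all-pass experiment of [1]. Let $T$ be deterministic with $|T|/L\to\rho\in(0,1)$. Then, in probability,
$$\frac{N\kappa}{L}\to\min_{t>0}\Psi(t),\qquad \Psi(t)=\mathbb E\Big[\rho\Big(1+\frac{t^2}{\|g_1\|_2^2}\Big)+(1-\rho)f_2\Big(\frac t{\|g_1\|_2}\Big)\Big].$$

The upper bound follows from (4) and the law of large numbers. For the lower bound, evaluate $\delta_i$ and $\chi_i$ at $t_i=t/\|g_i\|_2$. Convexity gives $d_i(q)^2\ge\chi_iq^2+(\delta_i-\chi_i)/t_i^2$. Insert this into the square of (3), divide by $\|g_i\|_2^2$ and sum:
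$$k\|B\|_F^2\ge\Big\langle B^{\mathrm T}B,\sum_i\chi_i\hat g_i\hat g_i^{\mathrm T}\Big\rangle+t^{-2}\sum_i(\delta_i-\chi_i).$$
The average of $\delta_i-\chi_i$ tends to $t\Psi'(t)/2$, which is positive above the minimizer of $\Psi$. Letting $t$ decrease to the minimizer proves the claim.

By strict convexity, $\min\Psi>\psi(\rho)$. Unweighted minimization therefore misses the Donoho–Tanner curve for these optics, while the weights of Theorem 3 attain it on random supports.

## V. Conclusion

For Gaussian masks, the program (3) locates the transition of sparse deconvolution up to the additive errors in Theorems 1 and 2. With optimal fixed weights and independent supports, only the linear dependencies among the columns of $G$ matter. We have not optimized $C_0$. Binary masks, sparsity in other bases, and nonlocal optics with $\kappa\lesssim\mu\Delta$ are not covered by Theorems 1 and 2.

## Appendix A. Proof of Theorem 1

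In all proofs we may assume that $\varepsilon$ is small, and it suffices to obtain factors $1\pm C\varepsilon$. The exponent $C_0$ is chosen last.

If $K\ge L$, then $\Phi$ has rank $L$ almost surely and recovery is trivial. We therefore assume $\Delta\le L$, and $K<L$ when proving success. In particular $L$ is large.

### 1) Tools

We use Gaussian concentration for Lipschitz functions, symmetrization, the contraction principle [16], and the following three results.

**(G) Gordon's inequality [5].** Let $X_{ab}$ and $X'_{ab}$ be centered Gaussian processes. Suppose their increments have equal variances when the first indices agree, and those of $X$ have no larger variance otherwise. Then, for any numbers $h_a$,
$$\mathbb E\min_a\max_b(h_a+X_{ab})\ge\mathbb E\min_a\max_b(h_a+X'_{ab}).$$
The shifts $h_a$ do not affect the usual interpolation proof, which uses only the signs of the mixed derivatives of a soft min–max.

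**(B) Matrix Bernstein inequality [15].** Let $c_i\ge0$ be independent, and let $v_i$ be vectors in dimension at most $L$. Suppose $\sum_i\mathbb Ec_i\,v_iv_i^{\mathrm T}\preceq4I$ and $|c_i-\mathbb Ec_i|\,\|v_i\|_2^2\le\beta$. The matrix variance is then at most $8\beta$, so
$$\mathbb P\Big(\Big\|\sum_i(c_i-\mathbb Ec_i)v_iv_i^{\mathrm T}\Big\|\ge s\Big)\le2Le^{-c\min(s,s^2)/\beta}.$$

**(S) Sparsification [17].** Let $\Sigma=\sum_{i\le L}v_iv_i^{\mathrm T}$, $\lambda>0$ and $\eta\in(0,1)$. There is a sum $\hat\Sigma$ of at most $C+C\ell\eta^{-2}\operatorname{tr}\Sigma(\Sigma+\lambda^2I)^{-1}$ terms $2^{n_i}v_iv_i^{\mathrm T}$, with integers $0\le n_i\le\log_2L$, such that
$$\pm(\hat\Sigma-\Sigma)\preceq\eta(\Sigma+\lambda^2I).$$
To see this, clip $C\ell\eta^{-2}v_i^{\mathrm T}(\Sigma+\lambda^2I)^{-1}v_i$ to $[1/L,1]$ and round it up to a power of two, $2^{-n_i}$. Keep term $i$ with that probability, and apply (B) and Markov's inequality.

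Below, $\gamma\in\mathbb R^L$ is standard Gaussian and $\bar\gamma$ is $\gamma$ clipped entrywise to $[-6\sqrt\ell,6\sqrt\ell]$. Thus $\mathbb P(\bar\gamma\ne\gamma)\le L^{-10}$.

### 2) Two certificates

A *primal $(k,\mu)$-certificate* consists of a matrix $M$ and vectors $u_i$. The numbers $q_i=\|Mg_i\|_2$ must be positive on $T$. For the indices with $q_i>0$, put $a_i=Mg_i/q_i$ and $t_i=1/q_i$, and require
$$\sum_iu_iu_i^{\mathrm T}\preceq I,\qquad\langle u_i,a_i\rangle\ge\sqrt{\delta_i(t_i)/k},\qquad\Big\|\sum_i\|u_i\|_2^2\,a_ia_i^{\mathrm T}\Big\|\le\mu. \tag{5}$$
Such a certificate implies $\kappa\le k$: take the filter with rows $M^{\mathrm T}u_i$, where $u_i=0$ if $q_i=0$.

For $t\in[0,\infty]$, the tangent to $d_i$ at $q=1/t$ (the asymptote if $t=0$) is $\alpha_iq+\beta_i$, where $\alpha_i=\mathbb E\,\gamma_i\zeta_i(\gamma_i)=\chi_i(t)/\sqrt{\delta_i(t)}$ and
$$\begin{aligned}i\in T:&\quad\zeta_i(s)=(s-t)/\sqrt{1+t^2},&&\beta_i=-\mathbb E\zeta_i(\gamma_i),\\ i\notin T:&\quad\zeta_i(s)=\operatorname{sgn}(s)(|s|-t)_+/\sqrt{f_2(t)},&&\beta_i=-\mathbb E|\zeta_i(\gamma_i)|.\end{aligned}$$
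At $t=\infty$ we take $\zeta_i=-1$ and $\zeta_i=0$, respectively. The slopes $\alpha_i$ cover $[0,1]$.

A *dual $(k,\mu)$-certificate* consists of one tangent per pixel, a nonzero vector $\xi\ge0$, and vectors $a_i\in\mathbb R^L$ of norm at most one. With $Z=D_\xi G^{\mathrm T}$, we require
$$\sum_i\xi_i\beta_i\ge0,\qquad\sum_i\xi_i\alpha_i\,a_ig_i^{\mathrm T}=\sqrt k\,Z,\qquad\Big\|\sum_i\tau_i(Z)a_ia_i^{\mathrm T}\Big\|\le\mu. \tag{6}$$

**Proposition 4.** *Given a primal $(k,\mu)$-certificate with $\mu\ge1$, recovery succeeds with probability at least $1-L^{-2}$ if $K\ge(1+\varepsilon)k+\mu\Delta$.*

**Proposition 5.** *Given a dual $(k,\mu)$-certificate with $\mu\ge1$, recovery fails with probability at least $1-L^{-2}$ if $K\le(1-\varepsilon)k-\mu\Delta$.*

*Proof of Theorem 1.* A $k$-admissible $W=BG$ gives a primal $(k,\mu(W))$-certificate: take $M=B$, and let $u_i$ be the projection of $e_i$ onto the range of $W$. Applying Proposition 4 with $k=\kappa$ or $k=\kappa+1$ proves the first claim.

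No filter satisfies all the inequalities (3) strictly at $k=\kappa$. By the convex theorem of the alternative [21, Thm. 21.1], some nonzero $\xi\ge0$ satisfies
$$\sum_i\xi_id_i(\|Bg_i\|_2)\ge\sqrt\kappa\,\langle B,Z\rangle\quad\text{for all }B.$$
The convex conjugate of the left side is therefore nonpositive at $\sqrt\kappa Z$. All summands are finite, so this conjugate is an attained infimal convolution [21, Thms. 16.3–16.4]. Hence there are vectors $p_i$ with
$$\sqrt\kappa Z=\sum_i\xi_ip_ig_i^{\mathrm T},\qquad \sum_i\xi_id_i^*(\|p_i\|_2)\le0.$$
Put $\alpha_i=\|p_i\|_2$, $\beta_i=-d_i^*(\alpha_i)$ and $a_i=p_i/\alpha_i$, with $a_i=0$ if $\xi_i\alpha_i=0$. This is a dual $(\kappa,N)$-certificate, because $\sum_i\tau_i(Z)\le N$.

If $W=BG$ is $\kappa$-admissible with column norms $q_i$, then
$$\sqrt\kappa\langle B,Z\rangle=\sum_i\xi_i\alpha_i\langle a_i,We_i\rangle\le\sum_i\xi_i(\alpha_iq_i+\beta_i)\le\sum_i\xi_id_i(q_i)\le\sqrt\kappa\langle B,Z\rangle .$$
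Equality holds throughout. A tangent of positive slope does not touch $d_i$ at zero, so $q_i>0$ and $a_i=We_i/q_i$ whenever $\xi_i\alpha_i>0$. By (6), the range of $Z$ lies in the range of $W$. Thus $\tau_i(Z)\le\tau_i(W)$, and the certificate is valid with $\mu(W)$. Proposition 5 proves the second claim. ∎

### 3) Proof of Proposition 5

We may assume $k\ge\mu\Delta$ and $K\le(1-C\varepsilon)k$. Discard the pixels with $\xi_i=0$, and work in the span of the remaining $g_i$.

**Removing pixels of large leverage.** Put $\varepsilon_2=(\varepsilon/\ell)^{C}$. Call $i$ *heavy* if $\tau_i(Z)>\varepsilon_2\alpha_i^2$, and *light* otherwise. Since $\xi_ig_i^{\mathrm T}=e_i^{\mathrm T}Z$, (6) gives
$$\sum_{\rm light}\xi_i\alpha_ia_ig_i^{\mathrm T}=\Big(\sqrt kI-\sum_{\rm heavy}\alpha_ia_ie_i^{\mathrm T}\Big)Z .$$
The subtracted matrix has norm at most $\sqrt{\mu/\varepsilon_2}\le\varepsilon\sqrt k$. Inverting and projecting onto the range of $Z$, we obtain
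$$Z=\sum_{\rm light}\xi_i\alpha_i\tilde a_ig_i^{\mathrm T},\qquad\tilde a_i\in\operatorname{range}Z,\qquad\|\tilde a_i\|_2\le\varrho:=\frac1{(1-\varepsilon)\sqrt k}. \tag{7}$$
Define $|Y|=\sum_{\rm light}\xi_i\alpha_i\|Y^{\mathrm T}g_i\|_2$. Then $\|ZY\|_F\le\varrho|Y|$, so $|\cdot|$ is a norm.

**Reduction to a min–max problem.** Let $h(x)=\sum_Tx_i+\sum_{T^c}|x_i|$, and put
$$\mathcal X=\{x:h(x)\le0,\ GD_x^2G^{\mathrm T}\preceq(1+\varepsilon)Z^{\mathrm T}Z\},\qquad \mathsf v=\min_{|Y|=1}\max_{x\in\mathcal X}\langle Y,GD_x\Phi\rangle .$$
We claim that $\mathsf v>0$ implies failure.

If $x^\star$ is a minimizer, there is a Lagrange multiplier $Y$ for which $z_i=g_i^{\mathrm T}Y\Phi^{\mathrm T}e_i$ equals $1$ on $T$ and lies in $[-1,1]$ elsewhere. Then $\langle Y,GD_x\Phi\rangle\le h(x)\le0$ on $\mathcal X$. If $\mathsf v>0$, this forces $Y^{\mathrm T}g_i=0$ on the support of $\xi$, so that support misses $T$. The first condition in (6) then gives $\beta_i=\alpha_i=0$ there. Hence $Z=0$, a contradiction.

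Write $y_i=Y^{\mathrm T}g_i$ and $q_i=\|y_i\|_2$. For $x,x'\in\mathcal X$,
$$\sum_i\|x_iy_i-x_i'y_i'\|_2^2-\sum_i(x_iq_i-x_i'q_i')^2\le\sum_i|x_ix_i'|\,\|y_i-y_i'\|_2^2\le(1+\varepsilon)\|Z(Y-Y')\|_F^2 ,$$
and the left side vanishes if $Y=Y'$. Apply (G) with the comparison process $\sum_ix_iq_i\gamma_i+\sqrt{1+\varepsilon}\langle ZY,\Gamma\rangle$, where $\Gamma$ is an independent standard Gaussian matrix. By (7), $|\langle ZY,\Gamma\rangle|\le\max_i\|\Gamma^{\mathrm T}\tilde a_i\|_2$. Therefore
$$\mathbb E\mathsf v\ge\mathbb E\,\Theta(\gamma)-\sqrt{1+\varepsilon}\,\varrho(\sqrt K+\sqrt{2\ell}),\qquad\Theta(\gamma)=\min_{|Y|=1}\max_{x\in\mathcal X}\sum_ix_iq_i\gamma_i. \tag{8}$$

**A test vector.** For light pixels, set $x_i=\xi_i\zeta_i(\bar\gamma_i)$ on $T$ and $x_i=(1-\varepsilon)\xi_i\zeta_i(\bar\gamma_i)$ off $T$. For heavy pixels, set $x_i=-\xi_i\beta_i$ on $T$ and $x_i=0$ off $T$. We check three properties.

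(a) Let $b=\sum_T\xi_i\beta_i$. The sum $\sum_Tx_i$ is symmetric about $-b$. The independent variable $\sum_{T^c}|x_i|$ has mean at most $(1-\varepsilon)b$. By Markov's inequality, $\mathbb P(h(x)\le0)\ge\varepsilon/2$.

(b) We have $\mathbb Ex_i^2\le\xi_i^2$. For light pixels, (1) gives $|x_i|\le C\ell^{3/2}\xi_i/\alpha_i$, so $(x_i/\xi_i)^2\tau_i(Z)\le C\ell^3\varepsilon_2$. The heavy coordinates are deterministic. Let $\Lambda_x$ be the least number with $GD_x^2G^{\mathrm T}\preceq\Lambda_xZ^{\mathrm T}Z$. By (B), $\mathbb P(\Lambda_x>1+\varepsilon)\le L^{-10}$ and $\mathbb E\Lambda_x\le2$.

(c) Put $c_i=x_i\bar\gamma_i/\xi_i$. Its mean is zero for heavy $i$, and at least $(1-\varepsilon)\alpha_i-L^{-4}$ for light $i$. Let
$$\mathsf r=\sup_{|v|\le1}\Big|\sum_i\xi_i(c_i-\mathbb Ec_i)\,|\langle v,g_i\rangle|\Big|,$$
where $v$ ranges over vectors. Symmetrization with random signs $\epsilon_i$, contraction and (7) give
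$$\mathbb E\mathsf r\le4\,\mathbb E\max_j\Big|\sum_i\epsilon_ic_i\tilde a_j(i)\Big|\le C\ell\varrho\le\varepsilon^2/10 .$$
Here we used $\sum_ic_i^2\tilde a_j(i)^2\le36\ell\Lambda_x\varrho^2$, which holds because $\tilde a_j\in\operatorname{range}Z$.

For a standard Gaussian vector $w$ we have $\|Y^{\mathrm T}g\|_2=\sqrt{\pi/2}\,\mathbb E|\langle Yw,g\rangle|$. So $\mathsf r$ also bounds the corresponding deviation over matrices with $|Y|\le1$. Moreover $\sum_i\xi_iq_i\le\sqrt L\varrho$.

Together, (a)–(c) show that $\Theta\ge1-3\varepsilon$ with probability at least $\varepsilon/4$. Since $\Theta$ is $2\varrho$-Lipschitz, $\mathbb E\Theta\ge1-4\varepsilon$, and (8) gives $\mathbb E\mathsf v\ge\varepsilon$. Finally, $\mathsf v$ is $2\varrho$-Lipschitz in $\Phi$, so $\mathbb P(\mathsf v\le0)\le e^{-c\varepsilon^2k}\le L^{-2}$. ∎

### 4) A comparison inequality independent of the number of sensors

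Let $A$ have at most $L$ unit columns $a_i$, which span the ambient space. Let $\Pi_S$ be the projection onto $\operatorname{span}\{a_i:i\in S\}$. For matrices with $K$ columns, define
$$\mathcal Y=\{Y:\|\Pi_SY\|_F^2\le|S|\text{ for all }S\},\qquad\mathcal N(U)=\max_{Y\in\mathcal Y}\langle Y,U\rangle .$$

**Lemma 6.** *Let $\theta\in(0,1/2)$, let $\varepsilon_1=(\theta/\ell)^C$ with $C$ large, and suppose $1/\varepsilon_1\le K\le L$. Let $\omega_i\ge1$. Let $\mathcal X$ be a nonempty set of vectors with entries in $L^{-6}\mathbb Z$ satisfying*
$$\sum_i\omega_i|x_i|\le1,\qquad\nu/2<\|AD_x\|_*\le\nu .$$
*Let $\tilde u_i=\tilde u_i(\gamma)$ satisfy $\sum_i\tilde u_i\tilde u_i^{\mathrm T}\preceq I$, $\|\tilde u_i\|_2\le\varepsilon_1\omega_i$ and $\langle\tilde u_i,a_i\rangle\ge0$. Put $b(x)=\sum_i|x_i|\langle\tilde u_i,a_i\rangle$. Then, for every function $h$,*
$$\mathbb E\min_{\mathcal X}\big[h(x)+\mathcal N(AD_x\Phi)\big]\ge\mathbb E\min_{\mathcal X}\big[h(x)+\langle\gamma,x\rangle+(1-\theta)\sqrt K\,b(x)\big]-\theta+c\theta\nu\sqrt{K/\ell}.$$

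*Proof.* Let $\eta=2^{-s}$, with $s$ an integer, be a small constant multiple of $\theta^2/\ell^5$. Put $\Lambda=\ell/\eta^3$. We may assume $\varepsilon_1\le\eta/\Lambda^4$. Call a quantity *negligible* if it is at most $C\ell^2\sqrt\eta(1+\sqrt K\nu)$. By the choice of $\eta$, the last two terms of the lemma absorb negligible errors.

*Step 0: properties of $\mathcal Y$.* Write $\Sigma_z=AD_z^2A^{\mathrm T}$. For $Y\in\mathcal Y$,
$$\langle Y,\Sigma_zY\rangle\le\|z\|_2^2,\qquad\langle Y,\Sigma_z^{1/2}Y\rangle\le\operatorname{tr}\Sigma_z^{1/2}. \tag{9}$$
The first bound follows by taking $S$ to be a singleton.

For the second, let $V=AD_z/t$ and draw $S$ with probability proportional to $\det V_S^{\mathrm T}V_S$. Applying Cauchy–Binet to $\det(I+VV^{\mathrm T}+yy^{\mathrm T})$ gives $y^{\mathrm T}(I+VV^{\mathrm T})^{-1}y=\mathbb E\|(I-\Pi_S)y\|_2^2$ for all $y$. Thus $\Sigma_z(\Sigma_z+t^2I)^{-1}=\mathbb E\Pi_S$, as in [18]. Only independent sets $S$ occur, so $\langle Y,\mathbb E\Pi_SY\rangle\le\operatorname{tr}\mathbb E\Pi_S$. Integrating over $t>0$ proves (9).

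*Step 1: layers and cells.* Write $x=\sum_{j=0}^Jx^j$, where $x^j$ keeps the entries with $2^{-j-1}<|x_i|\le2^{-j}$ and $J\le C\ell$. Fix $j$ and put $m=2^j$. There are at most $e^{Cm\ell}$ possible layers $z=x^j$. Each satisfies
$$\sum_{i\in\operatorname{supp}z}\omega_i\le2m,\qquad\operatorname{tr}\Sigma_z^{1/2}\le\nu,\qquad\|z\|_2\le s_j:=\min(\nu,m^{-1/2}).$$

Set $\lambda=\Lambda\nu/m$, so that $\operatorname{tr}\Sigma_z(\Sigma_z+\lambda^2I)^{-1}\le m/\Lambda$. Apply (S) with accuracy $\eta/4$, and group layers with the same sparsifier into a *cell*. There are at most $e^{C(\eta m+1)\ell}$ cells.

Choose a representative $\bar z$ of each cell. For $z$ in that cell, put $S=\operatorname{supp}z\cup\operatorname{supp}\bar z$. Then $|S|\le4m$ and
$$\pm(\Sigma_z-\Sigma_{\bar z})\preceq\eta H,\qquad H=\Sigma_{\bar z}+\lambda^2\Pi_S .$$

Let $Q_z$ be the spectral part of $\Sigma_{\bar z}$ with eigenvalues at least $(\Lambda\lambda)^2$. It depends only on the cell, and its rank is at most $m/\Lambda^2$. On the range of $\Pi_S$, split $H^{-1/2}(\Sigma_z-Q_z)H^{-1/2}$ into positive and negative parts and conjugate back. This gives $R_z,F_z\succeq0$ with
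$$\Sigma_z+F_z=Q_z+R_z,\qquad F_z\preceq\eta H,\qquad\operatorname{rank}F_z\le m/\Lambda^2,\qquad R_z\preceq2\eta H+(\Lambda\lambda)^2\Pi_S .$$
The rank bound holds because $\Sigma_z-Q_z$ has at most $\operatorname{rank}Q_z$ negative eigenvalues. For $Y\in\mathcal Y$ it follows that
$$\langle Y,Q_zY\rangle\le s_j^2,\qquad\langle Y,(R_z+F_z)Y\rangle\le\sigma_j^2:=C(\eta+\Lambda^4\nu^2)/m. \tag{10}$$

Since $F_z\preceq\eta H$, we can write $F_z^{1/2}=\sqrt\eta\,(\Sigma_{\bar z}^{1/2}O+\lambda\Pi_SO')$, where $O,O'$ are contractions of rank at most $m/\Lambda^2$. For a standard Gaussian matrix $\Gamma$, (9) and Cauchy–Schwarz give
$$\mathbb E\mathcal N(F_z^{1/2}\Gamma)\le\sqrt\eta\Big(\sqrt K\nu+\lambda\sqrt{4m}\sqrt{Km/\Lambda^2}\Big)=3\sqrt{\eta K}\,\nu .$$
Concentration and (10) then give
$$\mathbb E\max_z\mathcal N(F_z^{1/2}\Gamma)\le3\sqrt{\eta K}\,\nu+C\sigma_j\sqrt{m\ell}. \tag{11}$$
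The sum of these bounds over $j$ is negligible.

*Step 2: Gaussian comparison.* With independent standard Gaussian matrices $\Gamma_j,\Gamma_j',\Gamma_j''$, define
$$U_x=AD_x\Phi+\sum_jF_{x^j}^{1/2}\Gamma_j'',\qquad V_x=\sum_j\big(Q_{x^j}^{1/2}\Gamma_j+R_{x^j}^{1/2}\Gamma_j'\big).$$
For each $x$, these two matrices have the same law.

For any one of the independent summands $X_x$ above, with column covariance $\mathsf C_x$, consider the defect
$$\tfrac12\langle Y,(\mathsf C_x+\mathsf C_{x'})Y'\rangle-\mathbb E\langle Y,X_x\rangle\langle Y',X_{x'}\rangle .$$
For $AD_x\Phi$, it equals $\frac12\sum_i(x_i-x_i')^2\langle Y^{\mathrm T}a_i,Y'^{\mathrm T}a_i\rangle\le\frac12\|x-x'\|_2^2$. For the other summands, it vanishes when $\mathsf C_x=\mathsf C_{x'}$. Otherwise its modulus is at most $2s_j^2$ or $2\sigma_j^2$, by (10).

The increment variance of $\langle Y,U_x\rangle$ therefore exceeds that of $\langle Y,V_x\rangle$ by at most
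$$\|x-x'\|_2^2+\sum_j\Big(4s_j^2\,\mathbf 1\{x^j,x'^j\text{ lie in different cells}\}+8\sigma_j^2\,\mathbf 1\{x^j\ne x'^j\}\Big).$$
To cover this excess, add to $\langle Y,V_x\rangle$ the process
$$\langle\gamma,x\rangle+2\sum_j\big(s_j\,\mathsf g_{j,\operatorname{cell}(x^j)}+\sigma_j\,\mathsf g'_{j,x^j}\big),$$
with independent standard normals $\mathsf g,\mathsf g'$. By the counts in Step 1, the last sum has negligible expected maximum.

By (G) and (11), it remains to prove that, for each fixed $\gamma$,
$$\mathbb E\min_{\mathcal X}\big[\mathcal N(V_x)-(1-\theta)\sqrt K\,b(x)\big]\ge c\theta\nu\sqrt{K/\ell}-\text{negligible}. \tag{12}$$

*Step 3: making the minimizer non-anticipating.* For a layer $z$, put $P_z=\sum_{i\in\operatorname{supp}z}\tilde u_i\tilde u_i^{\mathrm T}$. Then $\operatorname{tr}P_z\le\operatorname{tr}P_z^{1/2}\le2\varepsilon_1m$. Applying (S) with $\lambda=1$ gives matrices $\tilde P_z$, taking at most $e^{C(\eta m+1)\ell}$ values, such that
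$$P_z\preceq\tilde P_z\preceq P_z+2\eta I .$$
Call the pair $(\operatorname{cell}(z),\tilde P_z)$ the *label* of $z$.

Consider a game with rounds $n=0,\dots,J+s$. In round $n$, a player announces the label of $x^n$ and the whole layer $x^{n-s}$. The announcements must stay consistent with some $x\in\mathcal X$. Then $\Gamma_n$ and $\Gamma'_{n-s}$ are revealed, and $Q_{x^n}^{1/2}\Gamma_n+R_{x^{n-s}}^{1/2}\Gamma'_{n-s}$ is added to a running sum. Items whose index is out of range are omitted. The player minimizes the expectation of the bracket in (12).

Define the value functions by backward induction. Each is 1-Lipschitz in the running sum with respect to $\mathcal N$.

Fix a history of announcements through round $n$. The value after round $n$, minus its mean over that round's Gaussian matrices, is subgaussian with variance $s_n^2+\sigma_{n-s}^2$, by (10). That mean is at least the value before round $n$. There are at most $e^{C(\eta2^n+\ell)\ell}$ histories.

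Telescoping along the history of each $x$, the left side of (12) is at least the value of the game minus
$$C\sum_n(s_n+\sigma_{n-s})\sqrt{(\eta2^n+\ell)\ell}\le C\ell^2(\sqrt\eta+\Lambda^2\nu).$$
This loss is negligible.

*Step 4: the value of the game.* Let $x$ be the outcome of an optimal strategy. Put $\kappa_1=1+2\eta(J+1)$. From the label of $x^j$, choose a square matrix $O_j$ with
$$O_jO_j^{\mathrm T}=\tilde P_{x^j}/\kappa_1,\qquad\operatorname{tr}(O_j^{\mathrm T}Q_{x^j}^{1/2})=\|\tilde P_{x^j}^{1/2}Q_{x^j}^{1/2}\|_*/\sqrt{\kappa_1}.$$
The layers have disjoint supports, so $\sum_jO_jO_j^{\mathrm T}\preceq I$. With a fresh standard Gaussian matrix $\Gamma_\infty$, put
$$\Xi=\sum_jO_j\Gamma_j+\Big(I-\sum_jO_jO_j^{\mathrm T}\Big)^{1/2}\Gamma_\infty,\qquad\Xi'=\frac{\sum_j(\Gamma_j+\Gamma_j')}{\sqrt{2J+2}} .$$
Both are standard Gaussian matrices. For $\Xi$, this follows from the exponential martingale, because its conditionally Gaussian increments have total covariance $I$.

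For a layer $z$, we have $\Sigma_z\preceq(1+\eta)Q_z+4(\Lambda\lambda)^2I$. The map $X\mapsto\operatorname{tr}X^{1/2}$ is monotone and subadditive on positive semidefinite matrices. Hence
$$b(z)\le\|P_z^{1/2}\Sigma_z^{1/2}\|_*\le\sqrt{1+\eta}\,\|\tilde P_z^{1/2}Q_z^{1/2}\|_*+4\Lambda^2\varepsilon_1\nu .$$
Also $b(x)\le\nu$. Orthogonality of martingale increments now gives
$$\mathbb E\langle\Xi,V_x\rangle=K\,\mathbb E\sum_j\operatorname{tr}(O_j^{\mathrm T}Q_{x^j}^{1/2})\ge K\big(\mathbb Eb(x)-C\ell\eta\nu\big),$$
$$\mathbb E\langle\Xi',V_x\rangle=\frac{K\,\mathbb E\sum_j\operatorname{tr}(Q_{x^j}^{1/2}+R_{x^j}^{1/2})}{\sqrt{2J+2}}\ge\frac{K\,\mathbb E\operatorname{tr}\Sigma_x^{1/2}}{\sqrt{2J+2}}\ge\frac{cK\nu}{\sqrt\ell}.$$

A union bound over $S$ shows that, for $t\ge0$,
$$\mathbb P\big(\Xi\notin(\sqrt K+C\sqrt\ell+t)\mathcal Y\big)\le L^{-10}e^{-t^2/2}.$$
Moreover $\mathbb E\mathcal N(V_x)^2\le L\,\mathbb E\|V_x\|_F^2\le CLK\ell\nu^2$. By Cauchy–Schwarz,
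$$\mathbb E\langle\Xi,V_x\rangle\le(\sqrt K+C\sqrt\ell)\,\mathbb E\mathcal N(V_x)+C\nu,$$
and the same holds for $\Xi'$.

Up to negligible errors, $\mathbb E\mathcal N(V_x)$ is therefore at least $\sqrt K\,\mathbb Eb(x)$ and at least $c\nu\sqrt{K/\ell}$. Averaging these bounds with weights $1-\theta$ and $\theta$ proves (12). ∎

### 5) Proof of Proposition 4

Increasing $k$ preserves (5), so we may assume $k\ge\mu\Delta/2$ and $(1+C\varepsilon)k\le K<L$.

Delete the pixels with $q_i=0$. They lie outside $T$, and perturbing them strictly increases the $\ell_1$ norm. Project the $u_i$ onto the span of the $a_i$.

If $GD_z\Phi=0$, then $x_i=q_iz_i$ satisfies $AD_x\Phi=0$. It therefore suffices to show that
$$h(x):=\sum_Tt_ix_i+\sum_{T^c}t_i|x_i|>0\quad\text{whenever }x\ne0\text{ and }AD_x\Phi=0.$$

Put $\theta=c\varepsilon/\sqrt\ell$ and $\delta_i=\delta_i(t_i)$. Let $\omega_i=1+t_i\mathbf 1_T(i)$, which is at most $2\sqrt L$ by (5). Define
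$$r_i=|t_i+\bar\gamma_i|+8\theta\omega_i\quad(i\in T),\qquad r_i=(|\bar\gamma_i|-t_i+8\theta)_+\quad(i\notin T).$$
When $\bar\gamma=\gamma$,
$$h(x)+\langle\gamma,x\rangle+\sum_ir_i|x_i|\ge8\theta\sum_i\omega_i|x_i|. \tag{13}$$

We also have $\mathbb Er_i^2\le(1+\varepsilon)\delta_i$. On $T$, this is the triangle inequality. Off $T$, either $r_i\equiv0$ or $t_i\le7\sqrt\ell$. In the second case we use $|(\log f_2)'(t)|\le C(1+|t|)$.

Take $\varepsilon_1$ from Lemma 6. Put $v_i=u_i/\sqrt{\delta_i}$ if $\|u_i\|_2^2\le\varepsilon_1^4\delta_i$, and $v_i=a_i/\sqrt k$ otherwise. By (5),
$$\langle v_i,a_i\rangle\ge k^{-1/2},\qquad\|v_i\|_2\le\varepsilon_1^2,\qquad\sum_i\delta_iv_iv_i^{\mathrm T}\preceq\Big(1+\frac\mu{\varepsilon_1^4k}\Big)I\preceq(1+\varepsilon)I .$$
In particular $\omega_i\|v_i\|_2\le C$. Since $|r_i^2-\mathbb Er_i^2|\le C\ell\omega_i$, inequality (B) applies with $\beta=C\ell\varepsilon_1^2$. With probability at least $1-2L^{-10}$, we thus have $\bar\gamma=\gamma$ and $\sum_ir_i^2v_iv_i^{\mathrm T}\preceq(1+4\varepsilon)I$.

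On this event put $\tilde u_i=r_iv_i/\sqrt{1+4\varepsilon}$, and otherwise put $\tilde u_i=0$. These vectors satisfy the hypotheses of Lemma 6. On the event, $(1-\theta)\sqrt K\langle\tilde u_i,a_i\rangle\ge r_i$.

Consider the vectors with entries in $L^{-6}\mathbb Z$ and $\frac12\le\sum_i\omega_i|x_i|\le1$. Split them into $O(\ell)$ sets $\mathcal X$ according to the dyadic size $\nu$ of $\|AD_x\|_*$. Lemma 6 and (13) give
$$\mathbb E\min_{\mathcal X}[h(x)+\mathcal N(AD_x\Phi)]\ge2\theta+c\theta\nu\sqrt{K/\ell},$$
since the exceptional event contributes only $O(L^{-4})$. The minimum is $\nu$-Lipschitz in $\Phi$. With probability at least $1-L^{-3}$, it is therefore at least $2\theta$ for all these sets, and every row of $\Phi$ has norm at most $L$.

On that event, suppose $AD_x\Phi=0$, $\sum_i\omega_i|x_i|=1$ and $h(x)\le0$. Round $x$ toward zero to a grid vector $x'$. Then $h(x')\le L^{-4}$ and $\mathcal N(AD_{x'}\Phi)\le L\|x-x'\|_1\le L^{-4}$. This contradicts the lower bound $2\theta$. ∎

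## Appendix B. Proof of Theorem 2

Put $\eta=c\varepsilon/\ell^2$ and $R=\lceil Cr^3/(\sigma\eta)\rceil$. Restrict the problem to the patches in an $R\times R$ square, and let $k_0$ be the largest critical number of any such restriction. Restriction preserves (3), so $k_0\le\kappa$.

The worst square involves at most $(R+2r)^2$ sensors. The proof of Theorem 1 gives it a dual $(k_0,(R+2r)^2)$-certificate. Extending by zero gives a certificate for $G$.

Let $k=k_0+1$, which is at most $\sigma n/4$. We construct a primal certificate for $G$ with parameters $(1+C\varepsilon)k$ and $CR^4/(\sigma^3\eta^2)$. This also shows $\kappa\le(1+C\varepsilon)k$, so the theorem follows from Propositions 4 and 5.

**Local filters are bounded.** For each square, choose a $k$-admissible filter whose rows $b_i$ are supported on the sensors of that square. Let $P^\square=\sum_ib_ib_i^{\mathrm T}$ and $q_i^2=g_i^{\mathrm T}P^\square g_i$.

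For a patch $p$ in the square, let $\pi$ be the trace of $P^\square$ over $\mathcal S_p$. Since $d_i(q)\ge q-1$,
$$\sigma n\pi\le\sum_{i\in\mathcal P_p}q_i^2\le2n+2k\sum_{i\in\mathcal P_p}\langle b_i,g_i\rangle^2\le2n+2k\pi .$$
Hence $\pi\le4/\sigma$, and this bounds every diagonal entry of $P^\square$.

**Averaging over tilings.** Tile $\mathbb Z^2$ by squares with a uniformly random shift. Give each pixel the $b_i$ and $q_i$ of its own square. Put $B_i=\mathbb Eb_ib_i^{\mathrm T}$, $P=\sum_iB_i$ and $M=(P+\eta I)^{1/2}$.

A pixel shares sensors with another square with probability at most $Cr/R$. In that case the other squares contribute at most $Cr^2/\sigma$ to its quadratic form. So $\bar q_i=\|Mg_i\|_2$ satisfies
$$\sigma\eta\le\bar q_i^2\le\mathbb Eq_i^2+2\eta .$$

Let $u_i=M^{-1}B_ig_i/(g_i^{\mathrm T}B_ig_i)^{1/2}$, or zero if the denominator vanishes. Then $u_iu_i^{\mathrm T}\preceq M^{-1}B_iM^{-1}$, so $\sum_iu_iu_i^{\mathrm T}\preceq I$. By (3) and Jensen's inequality,
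$$k\langle u_i,Mg_i\rangle^2=k\,g_i^{\mathrm T}B_ig_i\ge\mathbb E\,d_i(q_i)^2\ge d_i\Big(\sqrt{(\bar q_i^2-2\eta)_+}\Big)^2 .$$

By (1), the logarithmic derivative of $s\mapsto d_i(\sqrt s)^2$ is at most $C\ell^2$ if $i\in T$ or $s\ge1/(50\ell)$. The right side above is therefore at least $(1-\varepsilon)d_i(\bar q_i)^2$, unless $i\notin T$ and $1/\bar q_i>5\sqrt\ell$.

For these exceptional pixels, $\delta_i(1/\bar q_i)\le L^{-10}$, and we redefine $u_i=\sqrt{\delta_i(1/\bar q_i)/k}\,a_i$. After rescaling the $u_i$, the first two conditions of (5) hold with $(1+C\varepsilon)k$.

Each sensor meets at most four squares of a tiling. Hence $\|P\|$ and $\|\sum_i(\operatorname{tr}B_i)g_ig_i^{\mathrm T}\|$ are both at most $4\max\operatorname{tr}P^\square\le CR^2/\sigma$. The non-exceptional pixels satisfy $\|u_i\|_2^2\le\operatorname{tr}B_i/\eta$. So the last norm in (5) is at most $CR^4/(\sigma^3\eta^2)$. ∎

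## Appendix C. Proof of Theorem 3

We use the following form of radial isotropic position.

**(F) Barthe [12]; see also Forster [13].** Let $g_i$ be nonzero vectors spanning a Euclidean space. Let $c_i\ge0$ satisfy $\sum_{i\in I}c_i\le\operatorname{rank}(g_i:i\in I)$ for all $I$, with equality for the full index set. For every $\varepsilon>0$ there is an invertible $M$ such that the vectors $\hat g_i=Mg_i/\|Mg_i\|_2$ satisfy $\|\sum_ic_i\hat g_i\hat g_i^{\mathrm T}-I\|\le\varepsilon$.

Weighted minimization is problem (2) with columns $g_i/w_i$. Multiplying $G$ on the left by an invertible matrix does not change the problem.

Let $t_i$ attain the infimum defining $\psi(\rho_i)$, and evaluate $\delta_i,\chi_i$ at $t_i$. These are now random variables, through $T$. Stationarity and (1) give
$$\rho_it_i=(1-\rho_i)f_1(t_i),\qquad c\le t_i\le C\sqrt\ell,\qquad\mathbb E\delta_i=\mathbb E\chi_i=\psi(\rho_i)\le C\sqrt\ell\,\rho_it_i. \tag{14}$$

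**Success.** The numbers $\psi(\rho_i)/\kappa_\circ$ satisfy the rank inequalities. As for any point of a matroid independence polytope, they can be increased until equality holds for the full set. Take $M$ from (F), and set
$$w_i=t_i\|Mg_i\|_2 .$$
By (B), with probability at least $1-L^{-3}$,
$$\Big\|\sum_i\delta_i\hat g_i\hat g_i^{\mathrm T}\Big\|\le k:=(1+C\varepsilon)\kappa_\circ+C\ell^2/\varepsilon^2 .$$
Then $M$ and $u_i=\sqrt{\delta_i/k}\,\hat g_i$ form a primal $(k,1)$-certificate for the columns $g_i/w_i$. Apply Proposition 4. (If $T=\emptyset$, success is trivial.)

**Failure.** We may assume $\kappa_\circ\ge\Delta$. Let $I$ attain the maximum defining $\kappa_\circ$, and apply (F) on the span of its columns with $c_i=\psi(\rho_i)/\kappa_\circ$. For $i\in I$, the columns of the weighted problem become $\hat g_i/\varpi_i$, where $\varpi_i=w_i/\|Mg_i\|_2$.

Order $I$ by decreasing $\varpi_i$. Let $I_0$ be the shortest initial segment with $\sum_{I_0}\rho_it_i\ge C\ell^2/\varepsilon^2$. By (14), it exists and $\sum_{I_0}\psi(\rho_i)\le\varepsilon\kappa_\circ$.

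Put $\lambda_i=1$ on $I\cap T$, $\lambda_i=1-3\varepsilon$ on $I\setminus(T\cup I_0)$, and $\lambda_i=0$ elsewhere. Take the tangents at $1/t_i$. Set $\xi_i=\varpi_i\lambda_i\sqrt{\delta_i}$ on $I$, and $\xi_i=0$ elsewhere. Then
$$\sum_i\xi_i\beta_i=\sum_{i\in I}\varpi_i\lambda_i\big(t_i\mathbf 1_T(i)-f_1(t_i)\mathbf 1_{T^c}(i)\big).$$

Consider the partial sums of this series with the factors $\varpi_i$ removed. They are nonnegative within $I_0$. For a longer initial segment, let $m=\sum\rho_it_i$ over that segment. By (14) and the scalar case of (B), its positive terms total at least $(1-\varepsilon)m$ and its negative terms total at most $(1-3\varepsilon)(1+\varepsilon)m$ in modulus. This holds for all segments with probability at least $1-L^{-3}$. Summation by parts then gives $\sum_i\xi_i\beta_i\ge0$.

By (B), with probability at least $1-L^{-3}$, the matrices
$$H=\sum_i\lambda_i\chi_i\hat g_i\hat g_i^{\mathrm T},\qquad Z^{\mathrm T}Z=\sum_i\lambda_i^2\delta_i\hat g_i\hat g_i^{\mathrm T}$$
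have all their eigenvalues on the span in $(1\pm C\varepsilon)\kappa_\circ$.

Put $k=(1-C'\varepsilon)\kappa_\circ$ with $C'$ large. Let $a_i=\sqrt k\,ZH^{-1}\hat g_i$ on $I$, and $a_i=0$ elsewhere. Then $\|a_i\|_2\le1$. The second condition of (6) holds because $\xi_i\alpha_i/\varpi_i=\lambda_i\chi_i$. The third holds with $\mu=C$ because $\tau_i(Z)\le2\lambda_i^2\delta_i/\kappa_\circ$. Proposition 5 completes the proof. ∎
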